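# An Elementary Proof of the General Efficiency of the One-Step Targeted Minimum Loss Based Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a pathwise differentiable parameter be estimated from $n$ independent observations, in a model whose only smoothness requirement is a finite variation norm. Van der Laan (2015) showed that a suitable super-learner estimates the nuisance parameters faster than $n^{-1/4}$ in every dimension, and that the resulting one-step targeted minimum loss-based estimator (TMLE) is asymptotically efficient. We give a short, self-contained proof. One maximal inequality controls the candidate estimators, the cross-validation selector, the targeting step and the empirical process term. For balls in the variation norm it follows from one orthogonal projection, without covering numbers.

We obtain efficiency under the original hypotheses, for both super-learners and for unbounded models, and our super-learner rates are at least as fast as the original ones. One auxiliary clause of the original theorem, the exponent of the targeted update in a growing model, is false as printed. We give a counterexample and prove the clause under a corrected growth condition.

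## 1 Introduction

We study efficient substitution estimation of a real valued parameter in a large statistical model. A TMLE starts from estimators of the nuisance parameters, updates them along a least favorable submodel, and plugs in the update. Theorem 1 of van der Laan (2015), which we cite as vdL, establishes efficiency when the initial estimators are super-learners built from empirical risk minimizers with bounded variation norm. These minimizers are now called the highly adaptive lasso (van der Laan, 2017).

The original proof rests on three substantial results: the entropy bound for convex hulls of VC classes (van der Vaart and Wellner, 1996, Section 2.6), a local maximal inequality (van der Vaart and Wellner, 2011), and the oracle inequality for cross-validation (van der Vaart et al., 2006). Bibaut and van der Laan (2019) improved the excess risk to $n^{-2/3}$, up to logarithms, for designs with a bounded density. They combine peeling, a bracketing maximal inequality and the entropy bound of Gao (2013). Recent analyses take the same route (Munch et al., 2024; García Meixide et al., 2026), and Fang et al. (2021) use an entropy bound for lattice designs.

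The proof given here uses none of these results. Its probabilistic inputs are the inequalities of Jensen and Markov and the bound $\cosh y\le e^{y^2/2}$.

The devices we combine are known. Symmetrization with a negative quadratic term appears in Liang et al. (2015) and Zhivotovskiy and Hanneke (2018). Bousquet et al. (2002) bound a process on a convex hull by projecting onto a subspace, and theirs is the closest argument to ours. Projections were used for total variation denoising by Dalalyan et al. (2017) and, on lattices, by Ortelli and van de Geer (2020). Cutting an orthant into dyadic boxes is standard in discrepancy theory (Matoušek, 1999). Our contribution is to project onto the well-populated dyadic boxes in the ranks of the observations, and to derive the whole theorem from the resulting inequality.

### 1.1 Organization of the article

Section 2 gives the setting. Section 3 states the maximal inequality and deduces a comparison of risks. Section 4 applies it to the super-learners. Section 5 proves the efficiency theorem and matches it with the original statement. Appendix A proves the maximal inequality, and Appendix B contains the counterexample.

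### 1.2 General idea

We bound $|(P_n-P_0)f|$ by a small multiple of $P_0f^2$ plus a random term that does not depend on $f$. When $f$ is an excess loss, the first term is absorbed by the excess risk. No preliminary rate, iteration or peeling is then needed.

To bound the random term, write a function of bounded variation as a mixture of orthant indicators, and each orthant as a union of dyadic boxes. Few boxes contain many observations, so these span a space of low dimension. The remaining boxes are small and contribute little.

## 2 Formulation of the estimation problem, and definitions

Let $O_1,\dots,O_n$ be independent $d$-dimensional observations with distribution $P_0\in\mathcal M$ and empirical distribution $P_n$. Write $Pf=\int f\,dP$ and $\|f\|_{P_0}^2=P_0f^2$. The symbol $\lesssim$ hides constants that do not depend on $n$. As in vdL, estimators and suprema are taken to be measurable.

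**Target parameter and remainder:** The target is $\Psi(Q_0)$. Its canonical gradient $D^*(Q,G)$ depends on nuisance parameters $Q$ and $G$. Put $D_0^*=D^*(Q_0,G_0)$ and
$$R_{20}(Q,G)=\Psi(Q)-\Psi(Q_0)+P_0D^*(Q,G).$$

**Nuisance parameters and losses:** Both $Q$ and $G$ have finitely many variation independent components. Each may have one easy component, whose estimator has a known rate that is unaffected by targeting. Nothing needs to be proved about these, and "component" will mean one of the others.

We treat the components one at a time. A component $\theta$ has a loss $L$ whose risk $P_0L(\theta)$ is convex and is minimized at the true value $\theta_0$. Its excess loss and loss-based dissimilarity are
$$f_\theta=L(\theta)-L(\theta_0),\qquad d_0(\theta)=P_0f_\theta .$$

**Variation norm:** For a cadlag function $f$ on $[0,\tau]\subset\mathbb R^d$, the norm $\|f\|_v$ is $|f(0)|$ plus the total variations of the measures generated by the sections of $f$ through the origin. Together with an atom $f(0)$ at the origin, these form a signed measure $\mu$ of total variation $\|f\|_v$. Inclusion–exclusion gives (Gill et al., 1995)
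$$f(o)=\int 1\{u\le o\}\,d\mu(u). \tag{1}$$
In particular $\|f\|_\infty\le\|f\|_v$.

**Bounds on the model:** The estimators respect an increasing sequence of bounded submodels $\mathcal M_n$, which contain $P_0$ for large $n$. We consider only such $n$. Let $\mathcal Q_n,\mathcal G_n,\Theta_n$ be the corresponding parameter spaces of $Q,G,\theta$. For $\theta\in\Theta_n$,
$$\|f_\theta\|_\infty\le M_{1n},\qquad P_0f_\theta^2\le M_{2n}^2\,d_0(\theta),\qquad \|L(\theta)\|_v\le M_{vn},$$
where $M_{1n}\le 2M_{vn}$. Set $A_n=\max(M_{1n},M_{2n}^2)$. Let $M_{D^*,n}\le M_{D^*v,n}$ bound the supremum and variation norms of $D^*(Q,G)$ on $\mathcal Q_n\times\mathcal G_n$. All these bounds may grow with $n$, and we may take them to be at least one.

**Exponent of a class of functions:** Let $0<\alpha\le1$. A nonrandom class $\mathcal F$ has *exponent $\alpha$ at scale $S$* if either of the following holds.

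- **(V)** $\alpha<1/2$, and $\|f\|_v\le S$ for all $f\in\mathcal F$.
- **(E)** $\|f\|_\infty\le S$ for all $f\in\mathcal F$, and the covering numbers satisfy $\log N(\eta S,\mathcal F,L^2(\Lambda))\le C\eta^{2\alpha-2}$ for all $0<\eta\le1$ and all probability measures $\Lambda$.

Here $\mathcal F$ and $S$ may depend on $n$, but $\alpha$ and $C$ may not. Condition (V) is always available in our setting. We include (E) because vdL lets the user supply any valid entropy exponent.

## 3 A maximal inequality and a comparison of risks

For $A>0$ define
$$Z_n(\mathcal F,A)=\sup_{f\in\mathcal F}\Big\{|(P_n-P_0)f|-\frac{P_0f^2}{A}\Big\}_+,\qquad 
\rho_n(\alpha,S,A)=\Big(\frac{S^{2-2\alpha}A^\alpha}{n}\Big)^{1/(2-\alpha)} .$$

**Lemma 1.** *Let the functions in $\mathcal F$ be bounded in absolute value by $S$, and let $A\ge S$.*

*(a) If $\mathcal F$ has at most $K$ elements, $K\ge2$, then $EZ_n(\mathcal F,A)\lesssim A\log K/n$.*

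*(b) If $\mathcal F$ has exponent $\alpha$ at scale $S$, then $EZ_n(\mathcal F,A)\lesssim\rho_n(\alpha,S,A)$.*

*The constant in (a) is absolute. That in (b) depends only on $\alpha$, $d$ and $C$.*

The proof is in Appendix A. All our rates come from Lemma 1 through the following deterministic fact.

**Lemma 2.** *Suppose that $P_0f_\theta^2\le A\,d_0(\theta)$ on a set $\Theta'$, and let $Z=Z_n(\{f_\theta:\theta\in\Theta'\},2A)$. Then, simultaneously for all $\theta,\theta'\in\Theta'$,*
$$d_0(\theta)\le 3d_0(\theta')+2P_n\{L(\theta)-L(\theta')\}+4Z. \tag{2}$$

**Proof:** On $\Theta'$ we have $|P_nf_\theta-d_0(\theta)|\le d_0(\theta)/2+Z$. Hence $d_0(\theta)\le2P_nf_\theta+2Z$ and $2P_nf_{\theta'}\le3d_0(\theta')+2Z$. Add these two inequalities. □

## 4 Super Learners I and II

### 4.1 The estimators

We recall the constructions of vdL, Sections 3 and 4, with their standing assumptions.

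**Cross-validation:** A random split $B_n$, independent of the data, takes a bounded number of values. It assigns a proportion between a fixed $q>0$ and $1/2$ of the observations to validation. Let $P^0_{n,B_n}$ and $P^1_{n,B_n}$ be the empirical distributions of the training and validation samples.

A library has $K_n\ge2$ candidate estimators with values in $\Theta_n$. Write $\theta_{k,B_n}$ for the $k$-th candidate fitted on the training sample. The super-learner, which is required to lie in $\Theta_n$, is
$$\theta_n=E_{B_n}\theta_{k_n,B_n},\qquad k_n=\arg\min_kE_{B_n}P^1_{n,B_n}L(\theta_{k,B_n}).$$
The library is arbitrary, except that it contains one of the following two families.

**Super Learner I:** The library contains the empirical risk minimizers over sets $\Theta_{n,M}\subset\{\theta\in\Theta_n:\|L(\theta)\|_v\le M\}$, for a growing grid of values $M$. For some fixed $M$ and all large $n$, the grid contains $M$ and $\theta_0\in\Theta_{n,M}$. As in Lemma 1 of vdL, $P_0f_\theta^2\lesssim d_0(\theta)$ on $\Theta_{n,M}$ for this fixed $M$. Let $\alpha$ be an exponent of $\{f_\theta:\theta\in\Theta_{n,M}\}$ at scale $2M$, and put
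$$e_n=n^{-1/(2-\alpha)}.$$
By (V), every $\alpha<1/2$ is allowed.

**Super Learner II:** The library contains the empirical risk minimizers over finite nets, indexed by a variation bound and a resolution $\eta$. As in Lemma 4 of vdL, for some fixed variation bound the net has log-cardinality $\lesssim\eta^{2\alpha-2}$ and contains a point with $d_0\lesssim\eta^2$. The grid of resolutions is fine enough to contain one with $\eta^2$ of the order of
$$e_n=(A_n/n)^{1/(2-\alpha)}.$$

### 4.2 Rate of convergence

**Lemma 3.** *For either super-learner, $d_0(\theta_n)=O_P(e_n+A_n\log K_n/n)$.*

**Proof:** We first find a nonrandom index $k$ with $d_0(\theta_{k,B_n})=O_P(e_n)$ for each split. Apply (2) on the training sample, taking for $\theta$ an empirical risk minimizer over $\Theta'$, so that the middle term is nonpositive.

For Super Learner I, take $\Theta'=\Theta_{n,M}$, $\theta'=\theta_0$ and $A$ a large constant. Lemma 1(b) gives the rate $e_n$. For Super Learner II, let $\Theta'$ be the net with $\eta^2\asymp e_n$, let $\theta'$ be its best point, and take $A=A_n$. Lemma 1(a) gives the rate $\eta^2+A_n\eta^{2\alpha-2}/n\asymp e_n$.

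Next condition on the training sample, and apply (2) on the validation sample to the $K_n$ fitted candidates, with $A=A_n$. By Lemma 1(a), the resulting variable $Z_{B_n}$ has expectation $\lesssim A_n\log K_n/n$. Take $\theta=\theta_{k_n,B_n}$ and $\theta'=\theta_{k,B_n}$, and average over $B_n$. The middle term has a nonpositive average by the choice of $k_n$. By convexity of the risk,
$$d_0(\theta_n)\le E_{B_n}d_0(\theta_{k_n,B_n})\le3E_{B_n}d_0(\theta_{k,B_n})+4E_{B_n}Z_{B_n}.\qquad □$$

If a candidate minimizes the empirical risk only approximately, (2) shows that its optimization error is simply added to the rate.

## 5 One-step TMLE

### 5.1 The one-step TMLE

Let $Q_n,G_n$ be the initial estimators. For each component of $Q$, let $\{\theta_{n,\epsilon}:\epsilon\}\subset\Theta_n$ be a local least favorable submodel with $\theta_{n,0}=\theta_n$. The update $\theta_n^*$ minimizes $P_nL$ over this submodel. The updates form $Q_n^*\in\mathcal Q_n$, and the one-step TMLE is $\Psi(Q_n^*)$. Put
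$$D_n^*=D^*(Q_n^*,G_n),\qquad \mathcal D_n=\{D^*(Q,G)-D_0^*:Q\in\mathcal Q_n,\ G\in\mathcal G_n\}.$$

### 5.2 Efficiency of the one-step TMLE

**Theorem 1.** *Consider the one-step TMLE based on Super Learner I or II.*

*(i) For a component $\theta$ of $Q$ or $G$, let $\lambda>0$ satisfy*
$$e_n+A_n\log K_n/n=O(n^{-\lambda}). \tag{3}$$
*Then $d_0(\theta_n)=O_P(n^{-\lambda})$. If $\theta$ is a component of $Q$, and $\{f_\theta:\theta\in\Theta_n\}$ has exponent $\beta$ at scale $S_n$, then*
$$d_0(\theta_n^*)=O_P\big(n^{-\lambda}+\rho_n(\beta,S_n,\max(S_n,A_n))\big). \tag{4}$$

*(ii) Let $\mathcal D_n$ have exponent $\gamma$ at scale $U_n$, and let $\|D_n^*-D_0^*\|_{P_0}=O_P(r_n)$. Assume that*
$$P_nD_n^*=o_P(n^{-1/2}), \tag{5}$$
$$r_n^\gamma U_n^{1-\gamma}+U_nn^{-\gamma/(4-2\gamma)}\to0, \tag{6}$$
$$R_{20}(Q_n^*,G_n)=o_P(n^{-1/2}). \tag{7}$$
*The rates in (i) may be used to determine $r_n$ and to verify (7). Then the TMLE is asymptotically efficient:*
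$$\Psi(Q_n^*)-\Psi(Q_0)=(P_n-P_0)D_0^*+o_P(n^{-1/2}).$$

**Proof:** The first claim of (i) is Lemma 3. Since the submodel passes through $\theta_n$, we have $P_nL(\theta_n^*)\le P_nL(\theta_n)$. Thus (2), with $\Theta'=\Theta_n$ and $A=\max(S_n,A_n)$, gives $d_0(\theta_n^*)\le3d_0(\theta_n)+4Z$. Lemma 1(b) now gives (4).

For (ii), the definition of $R_{20}$ together with (5) and (7) gives
$$\Psi(Q_n^*)-\Psi(Q_0)=(P_n-P_0)D_0^*+(P_n-P_0)(D_n^*-D_0^*)+o_P(n^{-1/2}).$$
Put $\delta=\max(r_n/U_n,\,n^{-1/(4-2\gamma)})$ and $A=U_n\sqrt n\,\delta^{2-\gamma}\ge U_n$. Both $(U_n\delta)^2/A$ and $\rho_n(\gamma,U_n,A)$ equal $U_n\delta^\gamma/\sqrt n$. By Lemma 1(b),
$$|(P_n-P_0)(D_n^*-D_0^*)|\le\frac{\|D_n^*-D_0^*\|_{P_0}^2}{A}+Z_n(\mathcal D_n,A)=O_P\Big(\frac{U_n\delta^\gamma}{\sqrt n}\Big).$$
Condition (6) says that $U_n\delta^\gamma\to0$. □

Using (V) throughout gives a statement with no entropy assumption, valid in every dimension.

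**Corollary 1.** *Use Super Learner I with $\log K_n=O(n^{1/3})$, and let $M_{2n}$, $M_{vn}$ and $M_{D^*v,n}$ be $n^{o(1)}$. Then $d_0(\theta_n)$ and $d_0(\theta_n^*)$ are $O_P(n^{-\lambda})$ for every $\lambda<2/3$. The TMLE is efficient if (5) and (7) hold and $M_{D^*v,n}^2\|D_n^*-D_0^*\|_{P_0}=o_P(1)$.*

**Proof:** In Theorem 1 take $\alpha=\beta<1/2$ close to $1/2$, $S_n=2M_{vn}$, $\gamma=1/3$ and $U_n=2M_{D^*v,n}$. □

### 5.3 Comparison with the original statement

We write (S13)–(S18) for the hypotheses (13)–(18) of Theorem 1 in vdL. The exponent $\alpha$ is called $\alpha_1^*$ or $\alpha_2^*$ there for Super Learner I, and $\alpha_1$ or $\alpha_2$ for Super Learner II. The other two entropy assumptions of vdL give (E) with
$$(\beta,S_n)=(\tilde\alpha_1,M_{1n}),\qquad(\gamma,U_n)=(\alpha^*,2M_{D^*,n}).$$

**The initial rates:** For Super Learner II, $e_n$ is the original rate. For Super Learner I, the original rate for $d_0$ is $n^{-1/2-\alpha/4}$ (see the proof of Lemma 1 in vdL). Ours is faster, since $1/(2-\alpha)>1/2+\alpha/4$. So (S14) and (S15) imply (3) with the original values of $\lambda$.

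**Efficiency:** Conditions (S13) and (S18) are (5) and (7). With $r=\max(r_n,n^{-1/4})$ and $M=M_{D^*,n}$, condition (S17) is
$$r^\gamma M^{1-\gamma}+(r/M)^{2\gamma-2}n^{-1/2}M_{D^*v,n}\to0 .$$
(Display (11) of vdL prints $\tilde\alpha_1$ for $\gamma$. We follow its Lemma 11, from which the display is taken.)

Let $\delta_0=n^{-1/(4-2\gamma)}$. If $r/M\ge\delta_0$, the first term is at least $M\delta_0^\gamma$. Otherwise the second is at least $M\delta_0^{2\gamma-2}n^{-1/2}=M\delta_0^\gamma$. Hence (S17) implies (6), and efficiency holds under the original hypotheses.

**The rate of the update:** The original theorem also asserts that $d_0(\theta_n^*)=O_P(n^{-1/2-\beta/4})$, where the initial estimator is understood to be at least this fast. By (4), this holds whenever
$$M_{1n}^{2-2\beta}A_n^\beta=O(n^{\beta^2/4}). \tag{8}$$
This covers all bounded models, and all unbounded models with a slowly growing sieve. In vdL the assertion is made under (S16) instead, which reads
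$$M_{vn}^{\beta+\beta^2}M_{2n}^\beta M_{1n}^{1-\beta^2}+n^{-\beta/2}M_{vn}^{2\beta^2-1}M_{1n}^{2\beta(1-\beta)}M_{2n}^{2\beta-2}=O(n^{\beta/4}).$$
We do not recover that implication, and Appendix B shows that it is false. When (8) fails, one should use (4) to verify (7).

The qualitative claim does hold under (S16): if $\lambda>1/2$, then $d_0(\theta_n^*)=o_P(n^{-1/2})$. To see this, let $a_n=A_n/\sqrt n$, which tends to zero by (3). Squaring the first term of (S16), and using $M_{1n}\le2M_{vn}$ and $A_n\le M_{1n}M_{2n}^2$, gives $M_{1n}^2a_n^\beta=O(1)$. Therefore
$$\{\sqrt n\,\rho_n(\beta,M_{1n},A_n)\}^{2-\beta}=(M_{1n}^2a_n^\beta)^{1-\beta}a_n^{\beta^2}\to0 .$$

## 6 Discussion

Fitting a candidate, selecting by cross-validation and targeting all lower an empirical risk, so the one inequality (2) handles all three. The variation norm enters only through the mixture representation (1). Since the projection argument uses only ranks, it allows any distribution of the data, including discrete and singular ones.

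The exponent $2/3$ approached in Corollary 1 is that of Bibaut and van der Laan (2019). We have not tried to recover their logarithmic factor. As in the original theorem, the score equation (5) and the remainder condition (7) are hypotheses, to be checked for the target parameter at hand.

# Appendix

## A Empirical process results: proof of Lemma 1

Dividing $\mathcal F$ and $A$ by $S$, we may assume $S=1$. Put $t=1/A\le1$ and $s=t/5$. Enlarge $\mathcal F$ by zero and the negatives of its elements. This preserves (V) and (E), replaces $K$ by $2K+1$, and gives
$$Z_n(\mathcal F,A)=\sup_f\{(P_n-P_0)f-tP_0f^2\}.$$

**Symmetrization:** For $f\in\mathcal F$ let $h=f+tf^2/2$. Since $|h|\le\frac32|f|$,
$$(P_n-P_0)f-tP_0f^2=(P_n-P_0)h-\tfrac t2(P_n+P_0)f^2\le(P_n-P_0)h-s(P_n+P_0)h^2 .$$
By Jensen's inequality, the expected supremum of the right side can only increase if $P_0$ is replaced by the empirical distribution of an independent sample $O_1',\dots,O_n'$.

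Exchanging $O_i$ and $O_i'$ changes the sign of $h(O_i)-h(O_i')$ and leaves the quadratic term unchanged. We may therefore multiply these differences by independent uniform signs $\sigma_i$. Separating the two samples gives
$$EZ_n(\mathcal F,A)\le\frac2nE\,\Gamma_s(T),\qquad \Gamma_s(T)=E_\sigma\sup_{x\in T}\{\langle\sigma,x\rangle-s|x|^2\}. \tag{9}$$
Here $T=\{(h(O_1),\dots,h(O_n)):f\in\mathcal F\}\subset\mathbb R^n$, and $|x|$ is the Euclidean norm. From now on the observations are fixed.

**Finite sets:** The bound $\cosh y\le e^{y^2/2}$ gives $E_\sigma\exp\{2s(\langle\sigma,x\rangle-s|x|^2)\}\le1$ for every $x$ and every $s>0$. Sum over a finite set $T'\subset\mathbb R^n$ and apply Jensen's inequality to get the first of the bounds
$$\Gamma_s(T')\le\frac{\log\#T'}{2s},\qquad E_\sigma\max_{x\in T'}|\langle\sigma,x\rangle|\le\max_{x\in T'}|x|\,\sqrt{2\log(2\,\#T')}. \tag{10}$$
The second follows by applying the first to $T'\cup-T'$ and optimizing over $s$. Part (a) follows from (9) and (10).

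**Reduction of part (b):** We may assume $A\le\sqrt n$. Indeed, for larger $A$ we have $Z_n(\mathcal F,A)\le Z_n(\mathcal F,\sqrt n)+n^{-1/2}$ and $\rho_n(\alpha,1,A)\ge\rho_n(\alpha,1,\sqrt n)=n^{-1/2}$.

Define $\eta\in(0,1]$ by $\eta^{2-\alpha}=A/\sqrt n$. Then
$$\eta^{2\alpha-2}/t=\sqrt n\,\eta^\alpha=tn\eta^2=n\rho_n(\alpha,1,A). \tag{11}$$
By (9), it suffices to bound $\Gamma_s(T)$ by a multiple of this common value.

**The case (V):** A product of two orthant indicators $1\{u\le\cdot\}$ is again an orthant indicator. By (1), each $h$ is therefore a signed mixture of orthant indicators with total absolute weight at most $3/2$.

In each of the $d$ coordinates, give the observations the ranks $0,\dots,n-1$ in decreasing order, breaking ties arbitrarily. Choose $\ell$ with $n\le2^\ell<2n$. The dyadic intervals of level $m\in\{0,\dots,\ell\}$ divide $[0,2^\ell)$ into $2^m$ equal half-open parts.

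For $k\in\{0,\dots,\ell\}^d$, a *box of shape $k$* is the set of indices $i$ whose $j$-th rank lies in a prescribed dyadic interval of level $k_j$, for each $j$. Put $\bar k=\max_jk_j$. Two properties are needed.

1. The boxes of shape $k$ are disjoint, there are at most $2^{d\bar k}$ of them, and each has at most $n2^{1-\bar k}$ elements.
2. Each set $\{i:u\le O_i\}$ is a disjoint union of boxes, at most one of each shape.

The first is immediate. For the second, the condition in coordinate $j$ selects an initial segment of the ranks. The binary expansion of its length splits that segment into dyadic intervals, at most one of each level. Now take products over $j$.

Call a box *heavy* if it has more than $n\eta$ elements. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the indicator vectors $1_b$ of the heavy boxes $b$. By property 1, each shape has at most $1/\eta$ heavy boxes, and has none unless $2^{\bar k}<2/\eta$. Since $\alpha<1/2$,
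$$E_\sigma|\Pi\sigma|^2=\operatorname{rank}\Pi\le\eta^{-1}\{1+\log_2(2/\eta)\}^d\lesssim\eta^{2\alpha-2}.$$
The map $I-\Pi$ annihilates the heavy boxes and does not increase norms. So every box $b$ of shape $k$ satisfies
$$|(I-\Pi)1_b|\le\sqrt{n\min(\eta,2^{1-\bar k})}\lesssim\sqrt n\,\eta^\alpha\,2^{-(1/2-\alpha)\bar k}.$$

For $x\in T$ write $\langle\sigma,x\rangle=\langle\Pi\sigma,x\rangle+\langle\sigma,(I-\Pi)x\rangle$. Complete the square in the first term. Use the mixture representation and property 2 in the second. This gives
$$\langle\sigma,x\rangle-s|x|^2\le\frac{|\Pi\sigma|^2}{4s}+\frac32\sum_k\ \max_{b\text{ of shape }k}|\langle\sigma,(I-\Pi)1_b\rangle| .$$
The right side does not depend on $x$. Taking expectations and using (10),
$$\Gamma_s(T)\lesssim\frac{\eta^{2\alpha-2}}{t}+\sqrt n\,\eta^\alpha\sum_k2^{-(1/2-\alpha)\bar k}\sqrt{1+\bar k}.$$
The sum is bounded independently of $n$, because at most $(m+1)^d$ shapes have $\bar k=m$. By (11), this proves (b) under (V).

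**The case (E):** Here covers are given by hypothesis, and we chain them as in Dudley (1967). Let $\eta_j=2^{-j}\eta$ for $j\ge0$. The map $y\mapsto y+ty^2/2$ is 2-Lipschitz on $[-1,1]$. Hence $T$ has a net $T_j$ of radius $2\sqrt n\,\eta_j$ with $\log(2\,\#T_j)\lesssim\eta_j^{2\alpha-2}$.

For $x\in T$, let $x_j$ be a nearest point of $T_j$. Then
$$x=x_0+\sum_{j\ge1}(x_j-x_{j-1}),\qquad |x|^2\ge\tfrac12|x_0|^2-4n\eta^2 .$$
The $j$-th increment has norm at most $6\sqrt n\,\eta_j$ and takes at most $\#T_j\,\#T_{j-1}$ values. By (10),
$$\Gamma_s(T)\lesssim\Gamma_{s/2}(T_0)+sn\eta^2+\sum_{j\ge1}\sqrt n\,\eta_j^\alpha\lesssim\frac{\eta^{2\alpha-2}}t+tn\eta^2+\sqrt n\,\eta^\alpha .$$
By (11), this proves (b) under (E). □

## B The printed rate of the update can fail in a growing model

This appendix is not used in the proof of Theorem 1. We give an example satisfying (S13)–(S18) with $\alpha=\beta=1/2$ and $\lambda=5/8$, in which $d_0(\theta_n^*)$ is not $O_P(n^{-5/8})$.

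**The model:** Let $X\in\{1,2,\dots\}$ have known probabilities $p_i\propto i^{-2}$. Let $Y\in\{-1,1\}$ satisfy $E(Y\mid X=i)=w_i\theta(i)$, where $w_i=i^{-7}$, $|\theta(i)|\le i^{-2}$, and $\theta$ has finite support. The true value is $\theta_0=0$. Use the convex loss
$$L(\theta)=w_X\theta(X)^2-2Y\theta(X),\qquad\text{for which}\qquad d_0(\theta)=\sum_ip_iw_i\{\theta(i)-\theta_0(i)\}^2 .$$
Let $\Theta_n$ require $\theta(i)=0$ for $i>m$, where $m=\lceil n^{1/20}\rceil$. Use Super Learner I with $K_n\le n$, and include in $\Theta_{n,M}$ the extra constraint $\theta(i)=0$ for $i>M$, as Lemma 1 of vdL permits.

As target take the mean of an additional independent Bernoulli variable. It is the easy component, estimated by its sample mean. Then (S13), (S17) and (S18) hold, (S15) is vacuous, and the score required of the submodel for $\theta$ is zero.

**The remaining hypotheses:** We have $|L(\theta)-L(\theta')|\le4|\theta(X)-\theta'(X)|$. Thus $M_{1n}=O(1)$ and $M_{2n}^2\le16m^7=O(n^{7/20})$. Code $X=i$ as $1-1/i$ and $Y$ as $(1+Y)/2$, and extend the losses to step functions on $[0,1]^2$. Then $\|L(\theta)\|_v\lesssim\sum_i|\theta(i)|=O(1)$.

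Rounding the coordinates $i\le\eta^{-1/2}$ to multiples of $\eta$, and setting the others to zero, gives a supremum norm cover of log-cardinality at most $\eta^{-1/2}\log(3/\eta)\lesssim\eta^{-1}$. So (E) holds with exponent $1/2$. Condition (S14) holds because $n^{-13/20}\log n=O(n^{-5/8})$. Condition (S16) holds because $n^{7/80}=O(n^{1/8})$.

**The update:** Take as submodel a smooth curve in $\Theta_n$ that equals $\theta_n$ near $\epsilon=0$ and then visits every rational point of $\Theta_n$. This is artificial, but the hypotheses of vdL allow it.

Let $N_i$ be the number of observations with $X=i$, and let $\bar Y_i$ be their mean outcome. The empirical risk attains its minimum over $\Theta_n$ at a rational point. Hence, for $i\le m$ with $N_i>0$, the value $\theta_n^*(i)$ is $\bar Y_i/w_i$ truncated to $[-i^{-2},i^{-2}]$.

By Chebyshev's inequality, with probability tending to one, $N_i\asymp m^{18}$ for all $m/2<i\le m$. Given such values of the $X$'s, the events $|\bar Y_i|\ge N_i^{-1/2}$ are independent. By the central limit theorem, each has probability at least $1/4$ for large $n$. So, with probability tending to one, at least $m/10$ of them occur. On each of these events $|\theta_n^*(i)|\gtrsim m^{-2}$. Therefore, with probability tending to one,
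$$d_0(\theta_n^*)\gtrsim m\cdot m^{-2}\cdot m^{-7}\cdot m^{-4}=m^{-12}\asymp n^{-3/5}.$$
Since $3/5<5/8$, the printed rate fails. □
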